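\documentclass[sigconf,nonacm]{acmart}

\newcommand{\logic}{$\mathcal{L}_{LF}$}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\atm}[3]{\{#1 \vdash #2 : #3\}}
\newcommand{\eqf}[4]{\{#1 \vdash #2 = #3 : #4\}}
\newcommand{\code}[1]{\ulcorner #1 \urcorner}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\tm}{\mathtt{tm}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\ent}{\mathsf{ent}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Env}{\mathit{Env}}
\newcommand{\Iso}{\mathit{Iso}}
\newcommand{\Name}{\mathit{Name}}
\newcommand{\pr}[1]{#1|_{\Fam}}

\begin{document}

\title[Defining Relations Between LF Contexts]
      {Defining Relations Between LF Contexts: Expressive Completeness
       over Dependently Typed Signatures}
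\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The logic \logic{} states properties of LF specifications by
  quantifying over terms and over contexts that conform to schemas.
  Its only atomic formulas are typing judgements, and it has been
  proposed that it be extended with relations between contexts.
  We determine which relations it can define already, for any signature
  that has a dependent type family.
  A relation between well-formed schema instances and well-typed terms
  is definable by a formula without nominal constants exactly when it is
  arithmetical and invariant under renaming and exchange.
  For a single context, such formulas without context quantifiers define
  exactly the arithmetical relations that are invariant under
  isomorphism of contexts.
  Thus, inductively defined context relations are definable up to
  exchange, with no extension of the logic or the signature.
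  When the related contexts have only atomic declarations, context
  quantifiers can be eliminated from these definitions.
  We also obtain a necessary and sufficient condition for transporting,
  from one schema to another, all single-context theorems over a
  subordination-closed part of the signature that has a dependent
  family.
  The results concern validity rather than provability.
\end{abstract}

\maketitle

\section{Introduction}

An object system that is described by rules can be rendered in the
dependently typed lambda calculus LF~\cite{hhp} as a signature in which
type families stand for relations and terms stand for derivations.
If object-level binders are represented by LF abstractions, then the
derivations of interest are open terms, and they are typed in contexts
made of repeated blocks of a few fixed shapes.
The logic \logic{}~\cite{ns21,ns22}, on which the Adelfa proof
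assistant~\cite{adelfa} is based, is designed for stating properties of
such terms.
Its atomic formulas are LF typing judgements, and its quantifiers range
over terms and over the contexts that conform to a \emph{context
schema}.

Many properties involve more than one context.
Consider a language with subtyping whose typing contexts are made of
blocks $x:\tm,\ y:\mathtt{of}\ x\ T$.
We may want to say of a term and a context that the term stays typeable
however the types $T$ are replaced by subtypes.
This statement speaks of a second context that is related to the first
one block by block.
Felty, Momigliano and Pientka~\cite{fmp} distinguish two ways of
treating statements about several contexts.
The \emph{generalized context} approach gathers all the assumptions
into one context.
The \emph{context relations} approach keeps the contexts apart and
couples them through an inductively defined predicate.
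The example shows an apparent limit of the first approach: merging the
contexts would give each variable two types and would change the
judgement under discussion.

Johnson and Nadathur~\cite{jn} have developed the first approach for
\logic{}.
They give a rule that transports a theorem from one schema to another
when a subordination analysis shows the difference between the schemas
to be irrelevant to it.
They leave the relational approach for further study, and extensions of
the logic with relations on contexts had been proposed
earlier~\cite{southern,adelfa}.
An extension does seem to be called for.
The logic has no primitive equality, no test for being a variable and no
mechanism for defining predicates.
A formula can learn about a context only by asking what is typeable in
it.

In this paper we determine exactly what can be said with these means.
We assume that the signature declares at least one dependent type
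family.
We consider relations between well-formed schema instances and terms
that are well-typed in them, and formulas that do not mention particular
nominal constants.
Our results are the following.
\begin{enumerate}
\item A relation is definable if and only if it is arithmetical and is
  invariant under the renaming of variables and the reordering of
  declarations (Theorem~\ref{thm:full}).
  In particular, the context relations of~\cite{fmp} are definable up to
  reordering.
  The assumption of a dependent family cannot be dropped.
\item A relation on one context and its terms is definable without
  context quantifiers if and only if it is arithmetical and is invariant
  under isomorphism of contexts (Theorem~\ref{thm:single}).
\item Context quantifiers can always be eliminated from definitions over
  a schema precisely when every isomorphism between its instances is a
  renaming (Theorem~\ref{thm:elim}).
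  This holds whenever the declarations in the schema are atomic, as they
  are in~\cite{fmp}.
\end{enumerate}
The last result compares the two approaches.
Over a schema with atomic declarations, any order-independent property
of a context that can be stated using related contexts can also be
stated using typing judgements in that context alone.
The second result has a consequence for transportation.
For a subordination-closed set of families that includes a dependent
one, it identifies the properties that can be stated within that set,
and it yields a necessary and sufficient condition for all of them to
carry over from one schema to another (Theorem~\ref{thm:transport}).

The proofs require more than an interpretation of arithmetic.
The logic must be able to say that a number is the code of the context
at hand, although that context has unbounded length, its types are
dependent, and its terms have unboundedly many nested binders.
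We achieve this in three steps.
Coercions that are bound within a formula, and later erased by
substitution, let us treat dependently typed terms as simply typed ones.
An abstraction is determined by its values at two fixed variables, so
codes can be evaluated without a supply of fresh names.
Finally, a substitution from a coded context can be recognized as an
isomorphism by examining finitely many shapes of types.

Sections~\ref{sec:lf} and~\ref{sec:logic} recall LF and \logic{} and
establish the invariance properties of formulas.
Section~\ref{sec:coding} shows how a formula can match a context with a
code, and Section~\ref{sec:completeness} derives the characterizations.
Section~\ref{sec:uses} applies them to context relations and to
transportation.
Related work is discussed in the concluding section.

\section{Canonical LF}\label{sec:lf}

We use canonical LF~\cite{hl} in the form on which \logic{} is
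built~\cite{ns21}.
In this form the typing rules have no subordination side conditions, so
$A \to B$ is well-formed whenever $A$ and $B$ are.
We fix a finite, well-formed signature $\Sigma$.
Its type-level constants are called \emph{families}, and the word
\emph{constant} is reserved for its term-level constants.
A family is \emph{dependent} if its kind is not $\mathrm{Type}$.
The \emph{head} of a type $\Pi\bar x{:}\bar A.\,b\,\bar M$ is the family
$b$, and the type is \emph{atomic} if it has no $\Pi$ prefix.

\emph{Arities} are simple types over one base type $o$.
The arity $A^-$ of a type $A$ is $o$ if $A$ is atomic and is
$A_1^- \to A_2^-$ if $A$ is $\Pi x{:}A_1.A_2$.
A constant has the arity of its type.
The variables that contexts declare are represented by nominal
constants, which we call \emph{names}.
There are countably infinitely many names of each arity, and a name
declared with type $A$ has arity $A^-$.
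A \emph{closed term} is a $\beta$-normal, $\eta$-long term that respects
arities and has no free variables.
It may contain names, and it need not be well-typed in LF.

Terms are identified up to the renaming of bound variables.
Applications and substitutions stand for their canonical forms, and a
constant, name or variable that is used as a term stands for its
$\eta$-expansion.
All substitutions are simultaneous and preserve arities, as do
permutations of names.
We write $E\sigma$ for the result of applying $\sigma$ to $E$.
Substitutions compose in the usual way.
Replacing a symbol by another symbol, or a symbol of arity $o$ by any
term, is a literal replacement that requires no normalization.

We write $G \vdash M : A$ to mean that $G$ is a well-formed context, $A$
is a well-formed type in $G$, and $M$ checks against $A$.
The set of names declared in $G$ is $\dom(G)$.
We also write $G,\Delta$ for the extension of $G$ by a sequence $\Delta$
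of declarations of bound variables.
Let $G^*$ and $G$ be well-formed.
A substitution $\sigma$ with domain $\dom(G^*)$ is \emph{well-typed from
$G^*$ to $G$} if $G \vdash n\sigma : B\sigma$ for each $n:B$ in $G^*$.
We use the following standard facts~\cite{hl,ns21}, often without
mention.

\begin{proposition}\label{prop:lf}
  \leavevmode
  \begin{enumerate}
  \item The judgements of LF are decidable and are invariant under
    permutations of names.
    If $G \vdash M : A$, then $M$ has arity $A^-$ and all the names in
    $M$ and $A$ belong to $\dom(G)$.
  \item Let $G$ and $G'$ be well-formed, and let every declaration of $G$
    occur in $G'$.
    If the names in $M$ and $A$ belong to $\dom(G)$, then
    $G \vdash M : A$ if and only if $G' \vdash M : A$.
  \item A substitution that is well-typed from $G^*$ to $G$ takes
    well-formed types to well-formed types, and $G^* \vdash M : A$
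    implies $G \vdash M\sigma : A\sigma$.
  \item If $G$ is well-formed and $h$ is a name or a constant, then
    $G \vdash h : A$ if and only if $h:A$ is declared in $G$ or in
    $\Sigma$.
  \end{enumerate}
\end{proposition}

\section{Formulas and the Relations They Define}\label{sec:logic}

This section recalls the logic, makes the question of definability
precise, and identifies conditions that definable relations must
satisfy.

\subsection{The Logic and its Semantics}

A \emph{block schema} has the form
$\{v_1{:}\alpha_1,\ldots,v_k{:}\alpha_k\}(y_1{:}A_1,\ldots,y_m{:}A_m)$.
Each $A_i$ contains no names and may mention the parameters $v_j$ and
the variables $y_1,\ldots,y_{i-1}$.
An instance is obtained by putting closed terms for the parameters and
names for the $y_i$.
A \emph{context schema} $\C$ is a finite collection of block schemas,
and its instances are the concatenations of instances of these.
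An instance need not be a well-formed context.

We call the types $A_i$ in the blocks of $\C$ its \emph{templates}.
We write a template as $A(\bar v)$, where $\bar v$ lists all its free
variables.
Every type declared in an instance of $\C$ is then $A(\bar u)$ for some
template $A$ and closed terms $\bar u$.
We say that $\C$ is \emph{atomic} if all its templates are atomic.

Throughout the paper, formulas contain no names.
They are given by the grammar
\begin{align*}
  F ::={}& \atm{\Gamma}{M}{A} \mid \atm{\cdot}{M}{A} \mid \top \mid \bot
           \mid F \supset F \mid F \wedge F \mid F \vee F\\
         & \mid \forall x{:}\alpha.F \mid \exists x{:}\alpha.F
           \mid \Pi\Gamma{:}\C.F
\end{align*}
in which $\Gamma$ is a context variable and $M$ and $A$ must respect
arities.
Validity is defined by substitution~\cite{ns21,jn}.
An instance $\atm{G}{M}{A}$ of an atomic formula is valid when
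$G \vdash M : A$.
The connectives are classical, term quantifiers range over all closed
terms of the given arity, and $\Pi\Gamma{:}\C$ ranges over all instances
of $\C$.
We write $\neg F$ for $F \supset \bot$ and $\exists\Gamma{:}\C.F$ for
$\neg\Pi\Gamma{:}\C.\neg F$.
A formula is \emph{plain} if it has no context quantifiers.

\subsection{Definable Relations}

We are interested in relations whose arguments are well-formed contexts
and well-typed terms.

\begin{definition}
  A \emph{frame} consists of context variables
  $\Gamma_1,\ldots,\Gamma_p$ with schemas $\C_1,\ldots,\C_p$, where
  $p \geq 1$, and of term variables $x_1,\ldots,x_q$, where $q \geq 0$.
  Each $x_j$ has a \emph{sort}, which consists of an index $i_j \leq p$
  and a name-free type $A_j(\bar v)$ that respects arities.

  A \emph{configuration} is a tuple $(\bar G,\bar M)$ in which each $G_i$
  is a well-formed instance of $\C_i$ and each $M_j$ satisfies
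  $G_{i_j} \vdash M_j : A_j(\bar u)$ for some closed terms $\bar u$.
  A \emph{relation} is a set of configurations.
  A formula whose free variables are among those of the frame
  \emph{defines} the set of configurations that make it valid.
\end{definition}

Being a configuration can itself be expressed.
If $b$ is a family of kind $\mathrm{Type}$, then
$\atm{\Gamma_i}{\lambda x.x}{b \to b}$ says that $\Gamma_i$ is
well-formed, and $\exists\bar v.\atm{\Gamma_{i_j}}{x_j}{A_j(\bar v)}$
says that $x_j$ has its sort.

We fix an effective G\"odel numbering $\code{\cdot}$ of syntactic
objects.
A relation is \emph{arithmetical} if the set of codes of its members is
first-order definable in $(\mathbb{N},+,\times)$.
Every recursively enumerable relation is arithmetical.

\subsection{Invariance Properties}

Two equivalences on configurations will be relevant.

\begin{definition}
  The configurations $(\bar G,\bar M)$ and $(\bar G',\bar M')$ are
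  \emph{congruent} if there is a permutation $\pi$ of names such that
  $\bar M' = \bar M\pi$ and each $G'_i$ has the same declarations as
  $G_i\pi$, possibly in a different order.
\end{definition}

\begin{definition}
  An \emph{isomorphism} from $G^*$ to $G$ is a well-typed substitution
  $\sigma$ from $G^*$ to $G$ for which there is a well-typed
  substitution $\rho$ from $G$ to $G^*$ with $n\sigma\rho = n$ for all
  $n \in \dom(G^*)$ and $m\rho\sigma = m$ for all $m \in \dom(G)$.
  In this case we write $G^* \cong G$.
  In a frame with one context variable, we say that the configurations
  $(G^*,\bar M)$ and $(G,\bar M\sigma)$ are \emph{isomorphic}.
\end{definition}

\begin{lemma}\label{lem:invariance}
  \leavevmode
  \begin{enumerate}
  \item Every definable relation is arithmetical and is closed under
    congruence.
  \item In a frame with one context variable, every relation defined by a
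    plain formula is closed under isomorphism.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The validity of closed atomic formulas is decidable.
  The ranges of the quantifiers and the set of configurations are
  recursively enumerable.
  A definable relation is therefore arithmetical.
  A permutation of names maps the range of each quantifier onto itself
  and preserves the validity of atomic formulas.
  Replacing a well-formed context by a well-formed reordering also leaves
  atomic formulas unaffected, by Proposition~\ref{prop:lf}(2).
  Closure under congruence follows by induction on the formula.

  For the second part, let $\sigma$ be an isomorphism from $G^*$ to $G$
  with inverse $\rho$.
  Choose an arity-preserving bijection from the names outside
  $\dom(G^*)$ to the names outside $\dom(G)$.
  Extend $\sigma$ by this bijection and $\rho$ by its inverse.
  The extended substitutions induce mutually inverse bijections on the
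  closed terms of each arity.
  Proposition~\ref{prop:lf}(3), applied to each of them, shows that
  $G^* \vdash M : A$ if and only if $G \vdash M\sigma : A\sigma$.
  Likewise $\cdot \vdash M : A$ if and only if
  $\cdot \vdash M\sigma : A\sigma$, since a derivable judgement in the
  empty context contains no names.
  An induction on the plain formula now gives the result.
\end{proof}

\begin{example}
  Let $G$ be the context $f : \tm \to \tm \to \tm$.
  The substitution of $\lambda x.\lambda y.f\,y\,x$ for $f$ is an
  isomorphism from $G$ to itself.
  The configurations $(G,f)$ and $(G,\lambda x.\lambda y.f\,y\,x)$ are
  thus isomorphic but not congruent.
  No plain formula can say that a term of this type is a name.
\end{example}

\section{Matching a Context with a Code}\label{sec:coding}

Our objective is to prove the converses of the two parts of
Lemma~\ref{lem:invariance}.
The main task is to construct a plain formula which says that a context,
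given by its code, is isomorphic to the value of a context variable.
We assume in this section that $\Sigma$ has a dependent family.
We also fix a frame, one of its context variables $\Gamma$, and a
well-formed instance $G$ of the schema $\C$ of $\Gamma$.
The formulas that we construct do not depend on $G$.

\subsection{Equality and Auxiliary Terms}

Let $a$ be the first dependent family declared in $\Sigma$.
The types of its indices are built from earlier families and so contain
no terms.
Its kind therefore has the form
$I_1 \to \cdots \to I_r \to \mathrm{Type}$ with $r \geq 1$.
Let $\iota$ be the head of $I_1$, which is a family of kind
$\mathrm{Type}$.

Let $\Delta$ be a sequence of declarations, let $A$ be a type, and let
$M$ and $N$ be terms of arity $A^-$.
We write $\eqf{\Gamma;\Delta}{M}{N}{A}$ for the atomic formula which
says that, in $\Gamma$, the term
$\lambda\Delta.\lambda k_1\ldots\lambda k_r.\lambda u.u$ has the type
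\begin{multline*}
  \Pi\Delta.\ \Pi k_1{:}A \to I_1.\ \cdots\ \Pi k_r{:}A \to I_r.\\
  a\,(k_1 M)\cdots(k_r M) \to a\,(k_1 N)\cdots(k_r N).
\end{multline*}
The $k_l$ are fresh variables, and $\Delta$ is omitted when it is empty.

\begin{lemma}\label{lem:eq}
  A closed instance $\eqf{G';\Delta}{M}{N}{A}$ is valid if and only if
  $G',\Delta \vdash M : A$ and $M = N$.
\end{lemma}

\begin{proof}
  The displayed type is well-formed exactly when both $M$ and $N$ have
  the type $A$ in $G',\Delta$.
  The variable $u$ then checks against the result type exactly when the
  two atomic types are identical, that is, when $M = N$.
\end{proof}

Let $\T$ be a finite set of arities that contains $o$, the arities of
all constants, those of all parameters and declared variables in the
schemas of the frame, and those of the term variables of the frame.
We require that $\beta,\gamma \in \T$ whenever
$\beta \to \gamma \in \T$.
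For any arity $\alpha$, let $[\alpha]$ be the LF type obtained by
replacing $o$ with $\iota$.
Let $\Theta$ be the following finite sequence of variable declarations:
\[
\begin{array}{l}
  \zero : \iota,\qquad \suc : \iota \to \iota,\qquad
  \cons : \iota \to \iota \to \iota,\\[2pt]
  e_\alpha : [\alpha],\qquad e'_\alpha : [\alpha],\qquad
  \ent_\alpha : \iota \to [\alpha] \to \iota,\\[2pt]
  \up_b : \Pi\bar x{:}\bar B.\ b\,\bar x \to \iota,\qquad
  \down_b : \Pi\bar x{:}\bar B.\ \iota \to b\,\bar x.
\end{array}
\]
Here $\alpha$ ranges over $\T$, and $b$ ranges over the families
$b : \Pi\bar x{:}\bar B.\mathrm{Type}$ of $\Sigma$.
The variables $e_\alpha$ and $e'_\alpha$ are called \emph{markers}.
The variables of $\Theta$ will be bound inside atomic formulas, so the
signature is not extended.

Let $Q_\alpha$ be the set of terms $M$ such that
$G,\Theta \vdash M : [\alpha]$.
We call these the \emph{auxiliary terms}.
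We represent $M$ in the logic by the closed term $\lambda\Theta.M$.
A quantifier over $Q_\alpha$ is then an ordinary quantifier over a
variable $X$, guarded by $\atm{\Gamma}{X}{\Pi\Theta.[\alpha]}$.
The term that $X$ represents is recovered by applying $X$ to the
variables of $\Theta$.
An equation between members of $Q_\alpha$ is expressed by
$\eqf{\Gamma;\Theta}{M}{N}{[\alpha]}$.
Consequently, a first-order statement about auxiliary terms that uses
equality, application and fixed name-free auxiliary terms is expressed
by a plain formula.
We use such statements as formulas from now on.

To return from auxiliary terms to closed ones, we erase the coercions.
For a closed term $w$ of arity $o$, let $\varepsilon_w$ be the
substitution that sends each $\up_b$ and $\down_b$ to
$\lambda\bar x.\lambda y.y$, and every other variable of $\Theta$ to the
term $\lambda\bar y.w$ of its arity.
This substitution is not well-typed in LF, but it preserves arities.
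It is therefore available in formulas: if $X$ represents $M$, then the
application of $X$ to the values of $\varepsilon_w$ denotes
$M\varepsilon_w$.

\begin{lemma}\label{lem:coerce}
  If $G \vdash M : A$, then there is a term $\widehat M \in Q_{A^-}$
  such that $\widehat M\varepsilon_w = M$ for all $w$.
  The only variables of $\Theta$ in $\widehat M$ are of the form $\up_b$
  and $\down_b$.
  If $M$ is a constant, then $\widehat M$ is name-free and does not
  depend on $G$.
\end{lemma}

\begin{proof}
  Define two operations by recursion on the arity of the type:
  \begin{align*}
    {\uparrow_{b\,\bar N}}\,M &= \up_b\,\bar N\,M,\\
    {\downarrow_{b\,\bar N}}\,M &= \down_b\,\bar N\,M,\\
    {\uparrow_{\Pi x:A.B}}\,M &=
      \lambda y.\,{\uparrow_{B[N/x]}}\,(M\,N)
      \quad\text{where } N = {\downarrow_A}\,y,\\
    {\downarrow_{\Pi x:A.B}}\,M &=
      \lambda x.\,{\downarrow_B}\,(M\,({\uparrow_A}\,x)).
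  \end{align*}
  The recursion is well-founded because substitution does not change the
  arity of a type.
  A simultaneous induction on $A^-$, using
  Proposition~\ref{prop:lf}(3), shows that in any extension of
  $G,\Theta$ the operation $\uparrow_A$ takes terms of type $A$ to terms
  of type $[A^-]$, and $\downarrow_A$ does the converse.
  The same induction shows that $({\uparrow_A}M)\varepsilon_w$ and
  $({\downarrow_A}M)\varepsilon_w$ are both $M\varepsilon_w$.
  At atomic types this is the definition of $\varepsilon_w$, and at
  $\Pi$ types we obtain $\lambda y.\,(M\varepsilon_w)\,y$, which is
  $M\varepsilon_w$.
  Take $\widehat M$ to be ${\uparrow_A}M$.
\end{proof}

\subsection{Tables and Arithmetic}

A single auxiliary term can record a finite table.
For $W,i \in Q_o$, $\alpha \in \T$ and $x \in Q_\alpha$, we write
$(i,x) \in_\alpha W$ for the formula
\[
  \exists H \in Q_{o \to o}.\ \
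  H\,(\ent_\alpha\,i\,x) = W \ \wedge\ H\,\zero \neq W .
\]

\begin{lemma}\label{lem:table}
  For each $\alpha \in \T$, let $X_\alpha \subseteq Q_o \times Q_\alpha$
  be a finite set of pairs in which no variable $\ent_\beta$ occurs.
  Then there is a $W \in Q_o$ such that $(i,x) \in_\alpha W$ holds
  exactly when $(i,x) \in X_\alpha$.
\end{lemma}

\begin{proof}
  Let $E_1,\ldots,E_k$ list the terms $\ent_\alpha\,i\,x$ with
  $(i,x) \in X_\alpha$, and let $W$ be
  $\cons\,E_1\,(\cdots(\cons\,E_k\,\zero)\cdots)$.
  For a listed pair, a witness $H$ is obtained by abstracting its entry
  from $W$.
  Conversely, if $H$ is a witness for $(i,x)$, then its bound variable
  occurs in its body, since $H$ takes two different values.
  Thus $\ent_\alpha\,i\,x$ is a subterm of $W$.
  The only subterms of $W$ with such a head are the $E_l$.
\end{proof}

We identify the number $k$ with the \emph{numeral} $\suc^k\,\zero$.

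\begin{lemma}\label{lem:arith}
  The set of numerals, and every arithmetical relation on numerals, is
  expressed by a plain formula.
\end{lemma}

\begin{proof}
  Let $\Add(x,y,z)$ say that there is a $W$ such that $(y,z) \in_o W$
  and every pair $(i,j) \in_o W$ satisfies
  \begin{multline*}
    (i = \zero \wedge j = x)\ \vee{}\\
    \exists i',j'.\ (i',j') \in_o W \wedge i = \suc\,i'
      \wedge j = \suc\,j'.
  \end{multline*}
  By induction on the size of $i$, each such pair has the form
  $(\suc^k\,\zero,\suc^k\,x)$.
  Conversely, if $x$ is a numeral, then Lemma~\ref{lem:table} provides a
  table for every initial segment of these pairs.
  Hence $\Add(\zero,y,y)$ holds exactly when $y$ is a numeral, and $\Add$
  is the graph of addition on numerals.
  Replacing $j = x$ by $j = \zero$ and $j = \suc\,j'$ by $\Add(j',x,j)$
  gives the graph of multiplication, by the same argument.
  Any formula of arithmetic can now be translated by restricting its
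  quantifiers to numerals.
\end{proof}

The closed terms that represent numerals contain no names and do not
depend on $G$.
Variables for numbers can therefore be shared between formulas that
concern different contexts of the frame.

\subsection{Evaluating Codes}

We next connect codes with the terms that they describe.
The following observation disposes of binders.

\begin{lemma}\label{lem:markers}
  Let $x,y \in Q_{\beta \to \gamma}$, where $\beta \in \T$.
  If $x\,e_\beta = y\,e_\beta$ and $x\,e'_\beta = y\,e'_\beta$, then
  $x = y$.
\end{lemma}

\begin{proof}
  Write $x = \lambda v.M$ and $y = \lambda v.N$.
  Replacing $v$ by a marker is a literal replacement, so $M$ and $N$ have
  the same shape.
  They can differ only at a position where one has the head $v$ and the
  other has a head $h \neq v$.
  The two equations would then give $h = e_\beta$ and $h = e'_\beta$,
  which is impossible.
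\end{proof}

Note that the markers may themselves occur in $x$ and $y$.
The same two markers can thus serve for any number of nested binders.

Let $D$ be a finite set of names with arities in $\T$.
For $\alpha \in \T$, let $\Lambda_\alpha(D)$ be the set of canonical
terms of arity $\alpha$ whose free symbols are constants, markers and
names in $D$.
These terms need not be well-typed in LF.
We write $\Lambda(D)$ for the union of these sets.
By the choice of $\T$, the arguments of a member
$h\,t_1 \cdots t_m$ of $\Lambda_o(D)$ are in $\Lambda(D)$.
So is the result of applying an abstraction in $\Lambda(D)$ to a marker.

A \emph{lifting} $\kappa$ of $D$ assigns a member of $Q_\alpha$ to each
name in $D$ of arity $\alpha$.
For $t \in \Lambda_\alpha(D)$, let $t^\kappa$ be the result of
simultaneously replacing each name $n$ by $\kappa(n)$ and each constant
$c$ by $\widehat c$.
If every symbol of arity $\beta$ is treated as a variable of type
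$[\beta]$, then $t$ has the type $[\alpha]$.
Proposition~\ref{prop:lf}(3) therefore gives $t^\kappa \in Q_\alpha$.

\begin{definition}
  The formula $\Val_\alpha(K,i,x)$ says that there is a $W$ with
  $(i,x) \in_\alpha W$ such that, for each $\gamma \in \T$, every pair
  $(j,y) \in_\gamma W$ satisfies one of the following conditions.
  \begin{itemize}
  \item[(V1)] $\gamma$ is $\beta \to \delta$, $j$ is
    $\code{\lambda v.t}$, and both
    $(\code{t[e_\beta/v]},\,y\,e_\beta) \in_\delta W$ and
    $(\code{t[e'_\beta/v]},\,y\,e'_\beta) \in_\delta W$.
  \item[(V2)] $\gamma$ is $o$, $j$ is $\code{h\,t_1 \cdots t_m}$ for a
    symbol $h$ whose arity
    $\beta = \beta_1 \to \cdots \to \beta_m \to o$ is in $\T$, and
    $y = y_0\,y_1 \cdots y_m$ for some $y_0,\ldots,y_m$ such that
    $(\code{t_l},y_l) \in_{\beta_l} W$ for $1 \leq l \leq m$.
    Moreover, $y_0 = \widehat h$ if $h$ is a constant, $y_0 = h$ if $h$ is
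    a marker, and $(\code{h},y_0) \in_\beta K$ if $h$ is a name.
  \end{itemize}
  The formula $\Env(\code{D},K)$ says two things.
  First, for each $n \in D$ of arity $\alpha$ there is exactly one $y$
  with $(\code{n},y) \in_\alpha K$.
  Second, for each $\alpha \in \T$ and $t \in \Lambda_\alpha(D)$ there is
  an $x$ with $\Val_\alpha(K,\code{t},x)$.
\end{definition}

These are plain formulas.
Arities in $\T$, constants and markers are handled by finite
conjunctions and disjunctions, and the conditions on codes are handled
by Lemma~\ref{lem:arith}.
When $\Env(\code{D},K)$ holds, its first clause determines a lifting of
$D$, which we call the lifting \emph{recorded by} $K$.

\begin{lemma}\label{lem:val}
  \leavevmode
  \begin{enumerate}
  \item Suppose that $\Env(\code{D},K)$ holds and that $K$ records
    $\kappa$.
    For $t \in \Lambda_\alpha(D)$, the formula
    $\Val_\alpha(K,\code{t},x)$ holds if and only if $x = t^\kappa$.
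  \item There is a $K$ such that $\Env(\code{\dom(G)},K)$ holds and $K$
    records the lifting $n \mapsto \widehat n$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For the first part, let $W$ be a witness for an instance of $\Val$.
  We show by induction on the size of $t \in \Lambda_\gamma(D)$ that
  $(\code{t},y) \in_\gamma W$ implies $y = t^\kappa$.
  If $t$ is $h\,t_1 \cdots t_m$, this follows from (V2) and the induction
  hypothesis.
  If $t$ is $\lambda v.t'$, then (V1) and the induction hypothesis give
  \[
    y\,e = (t'[e/v])^\kappa = t^\kappa\,e
  \]
  for both markers $e$ of the arity of $v$.
  Lemma~\ref{lem:markers} yields $y = t^\kappa$.
  Thus $t^\kappa$ is the only possible value for $x$, and the second
  clause of $\Env$ says that there is a value.

  For the second part, let $\kappa(n) = \widehat n$.
  No variable $\ent_\beta$ occurs in any term $t^\kappa$.
  Lemma~\ref{lem:table} gives a table $K$ for the pairs
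  $(\code{n},\widehat n)$.
  Given $t$, consider the terms $t'$ that are reached from $t$ by
  repeatedly passing to arguments and applying abstractions to markers.
  There are finitely many of them, since each step decreases size.
  A table for the pairs $(\code{t'},t'^\kappa)$ witnesses
  $\Val_\alpha(K,\code{t},t^\kappa)$.
\end{proof}

Suppose that $\Env(\code{D},K)$ holds, that $K$ records $\kappa$, and
that $w$ is a closed term of arity $o$.
The substitution \emph{represented by} $(K,w)$ is the substitution
$\sigma$ on $D$ given by $n\sigma = \kappa(n)\varepsilon_w$.
We let it act on markers as $\varepsilon_w$ does.
Since $\widehat c\,\varepsilon_w = c$ for each constant $c$, we have
\[
  t^\kappa\varepsilon_w = t\sigma
  \qquad\text{for all } t \in \Lambda(D).
\]
This equation is what the construction has been aiming at.
Given any formula $F(x)$, the statement $F(t\sigma)$ is expressed by
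\[
  \exists y \in Q_\alpha.\ \Val_\alpha(K,\code{t},y)
    \wedge F(y\,\varepsilon_w),
\]
in which $\code{t}$ may be a number variable.
No context quantifier is introduced in this way.
\emph{We may therefore quantify over $t \in \Lambda(D)$ and use
$t\sigma$ as a term in formulas.}
The table in Lemma~\ref{lem:val}(2) represents the identity on
$\dom(G)$, whatever $w$ is.

\subsection{Recognizing Isomorphisms}

The logic cannot quantify over types.
It can, however, quantify over the arguments of the finitely many
templates of $\C$, and this turns out to be enough.

\begin{lemma}\label{lem:template}
  Let $A$ be a template of $\C$, and let $B = A(\bar u)$ for closed terms
  $\bar u$.
  If all the names in $B$ belong to $D$, then $B = A(\bar t\,)$ for some
  terms $\bar t$ in $\Lambda(D)$.
\end{lemma}

\begin{proof}
  Replace each name outside $D$ that occurs in $\bar u$ by the term
  $\lambda\bar y.e_o$ of its arity.
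  This substitution fixes $A$ and $B$, and it takes $\bar u$ into
  $\Lambda(D)$.
\end{proof}

\begin{definition}
  The formula $\Iso(\Gamma,\code{G^*},K,w)$ says that $G^*$ is a
  well-formed instance of $\C$, that $\Env(\code{\dom(G^*)},K)$ holds,
  and that the substitution $\sigma$ represented by $(K,w)$ satisfies the
  following conditions.
  They are required for each template $A$ of $\C$ and all $\bar t$ in
  $\Lambda(\dom(G^*))$ such that $B = A(\bar t\,)$ is a well-formed type
  in $G^*$.
  \begin{itemize}
  \item[(I1)] If $n:B$ is declared in $G^*$, then
    $\atm{\Gamma}{n\sigma}{A(\bar t\sigma)}$.
  \item[(I2)] For every $x$ with $\atm{\Gamma}{x}{A(\bar t\sigma)}$,
    there is exactly one $N$ such that $G^* \vdash N : B$ and
    $\eqf{\Gamma}{x}{N\sigma}{A(\bar t\sigma)}$.
  \end{itemize}
\end{definition}

In this definition $x$ is an ordinary term variable.
The objects $G^*$, $\bar t$, $n$ and $N$ are handled through their codes,
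and the conditions that involve only them are arithmetical.
Any $N$ with $G^* \vdash N : B$ belongs to $\Lambda(\dom(G^*))$, so
$N\sigma$ may be used as a term.
Thus $\Iso$ is a plain formula.

\begin{theorem}\label{thm:iso}
  \leavevmode
  \begin{enumerate}
  \item If $\Iso(G,\code{G^*},K,w)$ is valid, then the substitution
    represented by $(K,w)$ is an isomorphism from $G^*$ to $G$.
  \item There are $K$ and $w$ such that $\Iso(G,\code{G},K,w)$ is valid
    and $(K,w)$ represents the identity on $\dom(G)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  If $B = A(\bar t\,)$, then $A(\bar t\sigma) = B\sigma$.
  For the second part we use Lemma~\ref{lem:val}(2).
  A type $B$ that is well-formed in $G$ contains no markers, so
  $B\sigma = B$, and (I1) and (I2) are immediate.

  We turn to the first part.
  By Lemma~\ref{lem:template}, the two conditions apply to every instance
  $B$ of a template that is well-formed in $G^*$.
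  Condition (I1) therefore says that $\sigma$ is well-typed.
  Condition (I2) says that, for each such $B$, $\sigma$ is a bijection
  from the terms of type $B$ in $G^*$ to the terms of type $B\sigma$ in
  $G$.

  Let $G$ be $m_1{:}A_1,\ldots,m_k{:}A_k$.
  We define $m_j\rho$ by recursion on $j$ so that
  \[
    G^* \vdash m_j\rho : A_j\rho
    \qquad\text{and}\qquad m_j\rho\sigma = m_j .
  \]
  Suppose that this has been done for the earlier declarations.
  The type $A_j$ is well-formed in these, so $A_j\rho$ is well-formed in
  $G^*$ and $A_j\rho\sigma = A_j$.
  Since $A_j$ is an instance of a template, so is $A_j\rho$.
  Now $G \vdash m_j : (A_j\rho)\sigma$.
  By (I2), there is a term $N$ of type $A_j\rho$ in $G^*$ with
  $N\sigma = m_j$, and we set $m_j\rho = N$.
  We obtain a well-typed substitution $\rho$ from $G$ to $G^*$ such that
  $M\rho\sigma = M$ whenever the names in $M$ belong to $\dom(G)$.

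  It remains to show that $n\sigma\rho = n$ for each $n:B$ in $G^*$.
  We argue by induction on the position of the declaration.
  The induction hypothesis gives $B\sigma\rho = B$, and so
  $G^* \vdash n\sigma\rho : B$.
  The terms $n\sigma\rho$ and $n$ have the same type $B$, and $\sigma$
  takes both to $n\sigma$.
  They are equal by the uniqueness in (I2).
\end{proof}

\section{Expressive Completeness}\label{sec:completeness}

We now show that the conditions of Lemma~\ref{lem:invariance} are also
sufficient.
We treat a single context first, and then determine what context
quantifiers add.

\subsection{Formulas over a Single Context}

\begin{theorem}\label{thm:single}
  Let $\Sigma$ have a dependent family.
  In a frame with one context variable, a relation is definable by a
  plain formula if and only if it is arithmetical and closed under
  isomorphism.
\end{theorem}

\begin{proof}
  One direction is Lemma~\ref{lem:invariance}.
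  For the other, let $R$ be arithmetical and closed under isomorphism.
  Let $F$ say that there are a configuration $(G^*,\bar M^*)$ in $R$,
  given by its code, and $K$ and $w$, such that
  \[
    \Iso(\Gamma,\code{G^*},K,w) \ \wedge\
    \bigwedge_{j}\exists\bar v.\,
      \eqf{\Gamma}{x_j}{M^*_j\sigma}{A_j(\bar v)}.
  \]
  Here $\sigma$ is the substitution represented by $(K,w)$, and $A_j$ is
  the type in the sort of $x_j$.
  Each $M^*_j$ belongs to $\Lambda(\dom(G^*))$, so this is a plain
  formula.

  If a configuration makes $F$ valid, then it is isomorphic to a member
  of $R$, by Theorem~\ref{thm:iso}(1) and Lemma~\ref{lem:eq}.
  It therefore belongs to $R$.
  Conversely, a member of $R$ makes $F$ valid with itself as
  $(G^*,\bar M^*)$, by Theorem~\ref{thm:iso}(2).
\end{proof}

\subsection{Formulas with Context Quantifiers}

To pass from isomorphism to congruence, we must distinguish a name $f$
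from terms such as $\lambda x.\lambda y.f\,y\,x$.
We do this by quantifying over a second context, in which $f$ is given a
type that no other constant-free term has.

\begin{lemma}\label{lem:name}
  Let $\Sigma$ have a dependent family.
  For each arity $\alpha$ there is a formula $\Name_\alpha(x)$ that is
  valid for a closed term exactly when that term is a name.
\end{lemma}

\begin{proof}
  Let $a$, $I_1,\ldots,I_r$ and $\iota$ be as in
  Section~\ref{sec:coding}.
  Given variables $z$, $s$ and $\bar d = d_2,\ldots,d_r$, let
  \[
    P_j = a\ (\lambda\bar y.\,s^j z)\ d_2 \cdots d_r
    \qquad (j \geq 1),
  \]
  where the abstraction is vacuous and has the arity of $I_1$.
  Obtain the type $L(z,s,\bar d)$ from $\alpha$ by replacing the
  occurrences of $o$, from right to left, with $P_1,P_2,\ldots$.
  Let $\C_\alpha$ be the schema with the single block
  \[
    \{\}(d_2{:}I_2,\ \ldots,\ d_r{:}I_r,\ z{:}\iota,\
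         s{:}\iota \to \iota,\ f{:}L(z,s,\bar d)).
  \]
  Writing $L$ for $L(z,s,\bar d)$, let $\Name_\alpha(x)$ be
  \begin{align*}
    &\exists\Gamma{:}\C_\alpha.\ \exists z,s,\bar d.\ \
      \atm{\Gamma}{x}{L} \wedge
      \neg\eqf{\Gamma}{s\,z}{s\,(s\,z)}{\iota} \wedge{}\\
    &\quad\bigwedge_c \forall H,y.\
      \eqf{\Gamma}{x}{H\,c}{L} \supset \eqf{\Gamma}{x}{H\,y}{L},
  \end{align*}
  where $c$ ranges over the constants of $\Sigma$.

  Given the first conjunct, the last one says that no constant occurs in
  $x$.
  Indeed, if $c$ does not occur in $x$ and $x = H\,c$, then $H$ is a
  vacuous abstraction, and so $x = H\,y$ for all $y$.
  If $c$ does occur in $x$, then the implication fails when $H$ abstracts
  $c$ from $x$ and $y$ is a new name.
  It follows that a name satisfies the formula: we take a context with
  one block, in which the given name is put for $f$.

  Conversely, suppose that the formula is valid, with a context $G$ and
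  closed terms $z$, $s$ and $\bar d$ as witnesses.
  Since $L$ is well-formed in $G$, we have $G \vdash s\,z : \iota$, and so
  the second conjunct gives $s\,z \neq s\,(s\,z)$.
  Write $s = \lambda y.N$.
  Then $y$ occurs in $N$ and $N \neq y$.
  The terms $s^j z$ therefore grow strictly in size, and the types $P_j$
  are pairwise distinct.

  Write $x = \lambda\bar y.\,h\,\bar N$.
  The symbol $h$ is not a constant, and its type has the result type
  $P_1$.
  It is not among the $\bar y$, whose result types are other $P_j$.
  It must then be the last name $f_0$ of some block of $G$, since only
  these names have types with the head $a$.
  Let $\bar d_0$, $z_0$ and $s_0$ be the other names of this block.
  Comparing result types, we get $\bar d = \bar d_0$ and
  $N[z/y] = s_0\,z_0$.
  As $y$ occurs in $N$ and $N \neq y$, this forces $N = s_0\,y$ and
  $z = z_0$.
  Thus $L$ is the declared type of $f_0$.
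  Also, no other name in $G$ has any $P_j$ as its result type, because
  the other blocks use different names for $z$.

  Regard $L$ as a tree in which the children of a node
  $E = E_1 \to \cdots \to E_k \to P$ are $E_1,\ldots,E_k$.
  Distinct nodes have distinct result types.
  Associate a variable $y_E : E$ with each node other than the root, and
  let $y_L$ be $f_0$.
  Let $\Delta_E$ declare the variables for the children of the proper
  ancestors of $E$.
  We claim that $y_E$ is the only constant-free term of type $E$ in
  $G,\Delta_E$.
  Such a term has the form
  $\lambda y_{E_1}\ldots\lambda y_{E_k}.\,h'\,\bar N'$, and the only
  symbol in scope that is not a constant and has the result type $P$ is
  $y_E$.
  So $h' = y_E$, and the arguments have the types $E_1,\ldots,E_k$.
  By induction on $E$, they are $y_{E_1},\ldots,y_{E_k}$.
  This proves the claim, and taking $E = L$ gives $x = f_0$.
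\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:full}
  Let $\Sigma$ have a dependent family.
  In any frame, a relation is definable if and only if it is arithmetical
  and closed under congruence.
\end{theorem}

\begin{proof}
  One direction is again Lemma~\ref{lem:invariance}.
  Let $R$ be arithmetical and closed under congruence.
  Let $F$ say that there are a configuration $(\bar G^*,\bar M^*)$ in
  $R$, given by its code, and pairs $(K_i,w_i)$ for $i \leq p$,
  representing substitutions $\sigma_i$, such that the following hold.
  \begin{enumerate}
  \item[(a)] $\Iso(\Gamma_i,\code{G^*_i},K_i,w_i)$ for each $i$.
  \item[(b)] $\Name_\alpha(n\sigma_i)$ for each $i$, each $\alpha \in \T$
    and each $n \in \dom(G^*_i)$ of arity $\alpha$.
  \item[(c)] For all $i$ and $l$, and all $n \in \dom(G^*_i)$ and
    $m \in \dom(G^*_l)$ of the same arity, $n\sigma_i = m\sigma_l$ if and
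    only if $n = m$.
  \item[(d)] $\exists\bar v.\,
    \eqf{\Gamma_{i_j}}{x_j}{M^*_j\sigma_{i_j}}{A_j(\bar v)}$ for each
    $j$.
  \end{enumerate}
  In (c), the equation $n = m$ is one between codes.
  The other equation is expressed by the disjunction of the formulas
  $\exists\bar v.\,\eqf{\Gamma_i}{n\sigma_i}{m\sigma_l}{A(\bar v)}$ over
  the templates $A$ of $\C_i$ of the relevant arity.
  This is correct because, by (a), $n\sigma_i$ has an instance of such a
  template as its type in $\Gamma_i$.

  A member of $R$ makes $F$ valid with itself as the witness and with
  identity substitutions, by Theorem~\ref{thm:iso}(2).
  Conversely, suppose that $(\bar G,\bar M)$ makes $F$ valid.
  By (b) and (c), the union of the $\sigma_i$ is a finite injective
  function from names to names that preserves arities.
  Extend it to a permutation $\pi$.
  If $n:B$ is in $G^*_i$, then $G_i \vdash n\pi : B\pi$ by (a), so
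  $n\pi : B\pi$ is in $G_i$ by Proposition~\ref{prop:lf}(4).
  Every $m \in \dom(G_i)$ arises in this way.
  For if $\rho$ is the inverse of $\sigma_i$, then $m = (m\rho)\pi$, and
  the names in $m\rho$ belong to $\dom(G^*_i)$.
  Hence $G_i$ has the same declarations as $G^*_i\pi$.
  By (d), $\bar M = \bar M^*\pi$.
  The configuration is thus congruent to a member of $R$, and so it
  belongs to $R$.
\end{proof}

In both theorems, the defining formula can be computed from the
signature, the frame and an arithmetical definition of the relation.

\subsection{Eliminating Context Quantifiers}

The proof of Theorem~\ref{thm:full} uses context quantifiers only in
condition (b).
We can say exactly when they are dispensable.
Call a schema \emph{rigid} if every isomorphism between well-formed
instances of it takes names to names.

\begin{theorem}\label{thm:elim}
  Let $\Sigma$ have a dependent family.
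  \begin{enumerate}
  \item If all the schemas of a frame are rigid, then every definable
    relation in that frame is definable by a plain formula.
  \item If $\C$ is not rigid, then in some frame with the single schema
    $\C$ there is a definable relation that no plain formula defines.
  \item Every atomic schema is rigid.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For the first part, a definable relation is arithmetical and closed
  under congruence, so it is defined by the formula in the proof of
  Theorem~\ref{thm:full}.
  Rigidity makes condition (b) a consequence of condition (a), and
  omitting (b) leaves a plain formula.

  For the second part, let $\sigma$ be an isomorphism between well-formed
  instances $G^*$ and $G$ of $\C$ that takes $n$ to a term that is not a
  name.
  Use one term variable, whose sort is given by a template of which the
  type of $n$ is an instance.
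  The relation defined by $\Name$ contains $(G^*,n)$ but not the
  isomorphic configuration $(G,n\sigma)$.
  By Lemma~\ref{lem:invariance}, no plain formula defines it.

  For the third part, let $\sigma$ be an isomorphism between instances of
  an atomic schema, with inverse $\rho$.
  All the declared names have arity $o$, so $n\sigma$ is either a name or
  a term with a constant as its head.
  In the latter case $n\sigma\rho$ has the same head, contradicting
  $n\sigma\rho = n$.
\end{proof}

Rigidity is required only of the schemas of the free context variables.
The quantifiers that are eliminated may range over arbitrary schemas.

The assumption on the signature in Theorem~\ref{thm:full} is also exact.

\begin{proposition}
  If $\Sigma$ has a family but no dependent family, then there is a
  decidable relation that is closed under congruence and is not
  definable.
\end{proposition}

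\begin{proof}
  Let $b$ be a family.
  Use the schema $\{\}(f{:}b \to b,\ y{:}b)$ and one term variable $x$
  whose sort is given by $b$.
  Let $G$ be an instance with one block, and let $M_1 = f\,(f\,y)$ and
  $M_2 = f\,(f\,(f\,y))$.
  In any well-formed context, each of these terms has the type $P$
  exactly when the context declares $f : P \to P$ and $y : P$.
  Types contain no terms, and substitution for $x$ is a literal
  replacement.
  Hence, whatever the values of the other variables are, an atomic
  formula is valid with $M_1$ for $x$ if and only if it is valid with
  $M_2$.
  By induction, the same holds for every formula.
  The congruence class of $(G,M_1)$ does not contain $(G,M_2)$, and so it
  is not definable.
\end{proof}

\section{Using the Characterization}\label{sec:uses}

We return to the two questions that were raised in the introduction.
We assume in this section that $\Sigma$ has a dependent family.

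\subsection{Context Relations and Generalized Contexts}

A context relation in the sense of~\cite{fmp} is generated by finitely
many rules, each of which extends related contexts by blocks that share
variables and parameters.
The well-formed tuples so generated form a recursively enumerable set
$R$ that is closed under permutations of names.
This remains true if the rules have LF judgements as side conditions, as
in the subtyping example.

The set $R$ usually depends on the order of declarations.
Its closure under congruence is arithmetical, however, and so it is
defined by a formula $F_R$, which we take to include the conditions for
being a configuration.
No formula of \logic{} distinguishes congruent configurations.
For any formula $F$, it follows that $F$ holds of all the tuples in $R$
if and only if
\[
  \Pi\Gamma_1{:}\C_1.\ \cdots\ \Pi\Gamma_p{:}\C_p.\ \ F_R \supset F
\]
is valid.
A theorem that has a context relation as its hypothesis can thus be
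stated in the existing logic.

Nested uses of relations are covered as well.
Let $\mathcal{L}^+$ be an extension of \logic{} by predicates on contexts
and terms, each interpreted by an arithmetical set that is closed under
permutations of names.
Context relations are of this kind.
So are freshness predicates, and predicates defined inductively by
finitely many finitary rules that have decidable, permutation-invariant
instances.

\begin{corollary}
  Let $\varphi$ be a name-free formula of $\mathcal{L}^+$ whose free
  variables belong to a frame.
  Suppose that its validity on configurations does not depend on the
  order of declarations.
  Then some formula of \logic{} agrees with $\varphi$ on all
  configurations.
  If the schemas of the frame are rigid, this formula can be taken to be
  plain.
\end{corollary}

\begin{proof}
  As in Lemma~\ref{lem:invariance}, the relation defined by $\varphi$ is
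  arithmetical and closed under permutations of names.
  By the hypothesis, it is then closed under congruence.
  Apply Theorems~\ref{thm:full} and~\ref{thm:elim}.
\end{proof}

The property in the introduction illustrates the corollary.
It concerns a term and one context of the atomic schema
$\{T{:}o\}(x{:}\tm,\ y{:}\mathtt{of}\ x\ T)$, and it is stated by
quantifying over related contexts.
It is equivalent, for each context and term, to a formula that has no
context quantifier and no other context variable.

\subsection{Transporting Theorems}

Transportation rests on the fact that a formula about some families
cannot observe declarations that are not subordinate to them.
We now show that formulas about these families can observe everything
else, up to isomorphism.

A set $\Fam$ of families is \emph{closed for $\Sigma$} if the kinds of
its members, and the types of constants whose heads are in $\Fam$,
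mention only families in $\Fam$.
It is \emph{closed for $\C$} if the templates of $\C$ whose heads are in
$\Fam$ mention only families in $\Fam$.
The second condition is needed because a declaration such as
$f : \tm \to \mathtt{nat}$ lets terms of one family occur in those of
another, whatever the signature says.
Let $\pr{\Sigma}$ consist of the families in $\Fam$ and the constants
whose types have their heads in $\Fam$.
Let $\pr{G}$ consist of the declarations of $G$ whose types have their
heads in $\Fam$.
A formula is \emph{$\Fam$-local} if it is plain, has no free variable
other than $\Gamma$, and uses only the symbols of $\pr{\Sigma}$.
Isomorphisms between contexts of the form $\pr{G}$ are understood over
$\pr{\Sigma}$.

\begin{lemma}\label{lem:prune}
  Let $\Fam$ be closed for $\Sigma$ and $\C$, and let $G$ be a
  well-formed instance of $\C$.
  Then $\pr{\Sigma}$ is well-formed and $\pr{G}$ is well-formed over it.
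  An $\Fam$-local formula is valid for $G$ over $\Sigma$ if and only if
  it is valid for $\pr{G}$ over $\pr{\Sigma}$.
\end{lemma}

\begin{proof}
  We begin with the usual pruning argument~\cite{virga,hl}.
  Consider a derivation that forms a type or kind whose families are all
  in $\Fam$, or that checks a term against such a type.
  The head symbol of each term that is checked has a type whose head is
  in $\Fam$.
  By closure, all the families in that type are in $\Fam$, so the same
  applies to the arguments.
  By induction, the derivation consults only $\pr{\Sigma}$ and $\pr{G}$.
  This gives the two well-formedness claims.
  Together with weakening, it also shows that if the families of $A$ are
  in $\Fam$, then $G \vdash M : A$ over $\Sigma$ if and only if
  $\pr{G} \vdash M : A$ over $\pr{\Sigma}$.

  The quantifiers have different ranges over the two signatures.
  Let $Z$ consist of the constants of $\pr{\Sigma}$ and the names declared
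  in $\pr{G}$.
  Choose an arity-preserving bijection $\theta$ from the names together
  with the constants of $\Sigma$ to the names together with the constants
  of $\pr{\Sigma}$, such that $\theta$ is the identity on $Z$.
  It induces a bijection between the ranges of the quantifiers.
  If an instance of an atomic subformula has only symbols from $Z$ in its
  term and type, then $\theta$ fixes these, and the preceding paragraph
  applies.
  Otherwise the instance and its image both contain a symbol outside $Z$,
  and neither is valid.
  The lemma follows by induction on the formula.
\end{proof}

\begin{theorem}\label{thm:transport}
  Let $\Fam$ contain a dependent family and be closed for $\Sigma$, $\C$
  and $\C'$.
  \begin{enumerate}
  \item A set $R$ of well-formed instances of $\C$ is definable by an
    $\Fam$-local formula if and only if it is arithmetical and membership
    of $G$ in $R$ depends only on the isomorphism class of $\pr{G}$.
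  \item The following are equivalent.
    \begin{enumerate}
    \item Every $\Fam$-local formula that is valid for all well-formed
      instances of $\C$ is valid for all well-formed instances of $\C'$.
    \item For every well-formed instance $G'$ of $\C'$ there is a
      well-formed instance $G$ of $\C$ with $\pr{G} \cong \pr{G'}$.
    \end{enumerate}
  \end{enumerate}
\end{theorem}

\begin{proof}
  Form a schema $\C_\Fam$ over $\pr{\Sigma}$ as follows.
  For each template of $\C$ whose head is in $\Fam$, replace any constants
  outside $\pr{\Sigma}$ by new variables, obtaining a type $A(\bar v)$,
  and include the block $\{\bar v\}(y{:}A(\bar v))$.
  If $G$ is a well-formed instance of $\C$, then each type declared in
  $\pr{G}$ has the form $A(\bar u)$.
  This type contains no constant outside $\pr{\Sigma}$, so such constants
  can be replaced by names in $\bar u$ without changing it.
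  Thus $\pr{G}$ is a well-formed instance of $\C_\Fam$ over
  $\pr{\Sigma}$.

  The necessity of the conditions in the first part now follows from
  Lemmas~\ref{lem:invariance} and~\ref{lem:prune}.
  For sufficiency, let $R'$ consist of the well-formed instances of
  $\C_\Fam$ that are isomorphic to $\pr{G}$ for some $G \in R$.
  This set is arithmetical and closed under isomorphism.
  Theorem~\ref{thm:single}, applied over $\pr{\Sigma}$, gives an
  $\Fam$-local formula that defines it.
  By Lemma~\ref{lem:prune}, this formula is valid for $G$ over $\Sigma$
  exactly when $\pr{G} \in R'$.
  By the hypothesis on $R$, that is the case exactly when $G \in R$.

  For the second part, apply the first to the schema that has the blocks
  of both $\C$ and $\C'$.
  Its necessity half shows that (b) implies (a).
  Its sufficiency half gives an $\Fam$-local formula which says of a
  well-formed instance $G'$ that $\pr{G'} \cong \pr{G}$ for some
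  well-formed instance $G$ of $\C$.
  This formula is valid for all well-formed instances of $\C$, and (a)
  applied to it is (b).
\end{proof}

The proof shows that one formula serves as a test: if it can be
transported from $\C$ to $\C'$, then so can every $\Fam$-local formula.

For an atomic schema, the first part is a preservation theorem.
Let $F$ be any formula whose only free variable is $\Gamma$.
Suppose that $F$ has the same truth value on any two well-formed
instances whose $\Fam$-parts have the same declarations.
Isomorphisms between such parts are renamings by
Theorem~\ref{thm:elim}(3), and $F$ is invariant under renaming.
So $F$ is equivalent on well-formed instances to an $\Fam$-local formula.
Under the hypotheses of the theorem, every formula that is insensitive to
pruning can therefore be restated so that its insensitivity is evident
from the families that it mentions.

\section{Conclusion}

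For signatures with a dependent family, we have characterized the
relations on well-formed contexts and well-typed terms that name-free
formulas of \logic{} define.
We have done the same for the fragment with one context and no context
quantifiers.
The logic defines everything that arithmetic and its own symmetries
allow, and over rigid schemas it needs no context quantifiers to do so.

The closest earlier work is that of Johnson and Nadathur~\cite{jn}, who
build on the subordination analysis of Virga~\cite{virga} and of Harper
and Licata~\cite{hl}.
Their schema subsumption is a mechanizable test that produces an instance
of one schema from an instance of another by deleting declarations.
When the deleted declarations lie outside a closed set $\Fam$, this
establishes condition (b) of Theorem~\ref{thm:transport}.
Our theorem shows this condition to be necessary as well as sufficient,
but it gives no procedure for deciding it.

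The comparison between generalized contexts and context relations was set
out, by means of benchmarks, by Felty, Momigliano and Pientka~\cite{fmp}.
Context relations are provided by inductive definitions in
Abella~\cite{wcgn} and by indexed data types in Beluga~\cite{cave}.
Gray and Nadathur~\cite{gray} close such relations under the permutation
of contexts, as we have had to do.
Crary~\cite{crary} gains access to contexts within LF by adding an
explicit representation of them to the signature.
Southern~\cite[Section~8.1]{southern} proposes adding relations on
contexts to \logic{}.
We are not aware of an earlier characterization of what is definable in
\logic{} without such additions.

Several of our devices have precedents.
Measuring a language against all the effective and invariant queries is
the idea of completeness due to Chandra and Harel~\cite{chandra}, with
arithmetical definability here taking the place of computability.
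Recording a finite table in one expression goes back to
Quine~\cite{quine}, and second-order variables were used to encode
arithmetic by Goldfarb~\cite{goldfarb}.
The coercions in Lemma~\ref{lem:coerce} follow the pattern of reification
and reflection of Berger and Schwichtenberg~\cite{berger}.
The uniqueness argument in Lemma~\ref{lem:name} is a special case of the
coherence theorem for balanced types~\cite{babaev}.

Our results have two limitations.
The defining formulas use function types freely, as \logic{} permits, and
we have not considered a variant in which a fixed subordination relation
restricts their formation.
Also, the results are about validity.
The formulas are large, and we do not claim that the proof system of
Adelfa derives the expected induction principles for them.
There remain good practical reasons for adding context relations to that
system.
What the results show is that, under the hypotheses stated, such an
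addition can be understood as new notation and proof rules for relations
that the logic already defines up to exchange.

\begin{thebibliography}{99}

\bibitem{babaev}
A.~A. Babaev and S.~V. Solov'ev. 1982.
A Coherence Theorem for Canonical Morphisms in Cartesian Closed
Categories.
\emph{Journal of Soviet Mathematics} 20, 2263--2279.

\bibitem{berger}
Ulrich Berger and Helmut Schwichtenberg. 1991.
An Inverse of the Evaluation Functional for Typed $\lambda$-Calculus.
In \emph{Logic in Computer Science (LICS '91)}, 203--211.

\bibitem{cave}
Andrew Cave and Brigitte Pientka. 2012.
Programming with Binders and Indexed Data-Types.
In \emph{Principles of Programming Languages (POPL '12)}, 413--424.

\bibitem{chandra}
Ashok~K. Chandra and David Harel. 1980.
Computable Queries for Relational Data Bases.
\emph{Journal of Computer and System Sciences} 21, 2, 156--178.

\bibitem{crary}
Karl Crary. 2009.
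Explicit Contexts in LF (Extended Abstract).
\emph{Electronic Notes in Theoretical Computer Science} 228, 53--68.

\bibitem{fmp}
Amy~P. Felty, Alberto Momigliano, and Brigitte Pientka. 2015.
The Next 700 Challenge Problems for Reasoning with Higher-Order Abstract
Syntax Representations: Part 1---A Common Infrastructure for Benchmarks.
arXiv:1503.06095.

\bibitem{goldfarb}
Warren~D. Goldfarb. 1981.
The Undecidability of the Second-Order Unification Problem.
\emph{Theoretical Computer Science} 13, 225--230.

\bibitem{gray}
Terrance Gray and Gopalan Nadathur. 2024.
Binding Contexts as Partitionable Multisets in Abella.
In \emph{LFMTP 2024}, EPTCS 404, 19--34. arXiv:2407.06625.

\bibitem{hhp}
Robert Harper, Furio Honsell, and Gordon Plotkin. 1993.
A Framework for Defining Logics.
\emph{J. ACM} 40, 1, 143--184.

\bibitem{hl}
Robert Harper and Daniel~R. Licata. 2007.
Mechanizing Metatheory in a Logical Framework.
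\emph{Journal of Functional Programming} 17, 4--5, 613--673.

\bibitem{jn}
Chase Johnson and Gopalan Nadathur. 2025.
Transporting Theorems about Typeability in LF Across Schematically Defined
Contexts.
In \emph{Principles and Practice of Declarative Programming (PPDP '25)}.
arXiv:2509.26362.

\bibitem{ns21}
Gopalan Nadathur and Mary Southern. 2021.
A Logic for Reasoning About LF Specifications.
arXiv:2107.00111.

\bibitem{ns22}
Gopalan Nadathur and Mary Southern. 2022.
A Logic for Formalizing Properties of LF Specifications.
In \emph{Principles and Practice of Declarative Programming (PPDP '22)},
Article 6.

\bibitem{quine}
W.~V. Quine. 1946.
Concatenation as a Basis for Arithmetic.
\emph{Journal of Symbolic Logic} 11, 4, 105--114.

\bibitem{southern}
Mary Southern. 2021.
\emph{A Framework for Reasoning About LF Specifications}.
Ph.D. Dissertation, University of Minnesota. arXiv:2105.04110.

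\bibitem{adelfa}
Mary Southern and Gopalan Nadathur. 2021.
Adelfa: A System for Reasoning about LF Specifications.
In \emph{LFMTP 2021}, EPTCS 337, 104--120. arXiv:2107.07666.

\bibitem{virga}
Roberto Virga. 1999.
\emph{Higher-Order Rewriting with Dependent Types}.
Ph.D. Dissertation, Carnegie Mellon University.

\bibitem{wcgn}
Yuting Wang, Kaustuv Chaudhuri, Andrew Gacek, and Gopalan Nadathur. 2013.
Reasoning About Higher-Order Relational Specifications.
In \emph{Principles and Practice of Declarative Programming (PPDP '13)}.
arXiv:1302.2584.

\end{thebibliography}

\end{document}
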